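# Independence, Symmetry or Normality: Tame Families of Graphical Models Closed under Marginalization and Markov Combination

Claude

*Autonomous unpublished manuscript*

## Abstract

The transelliptical family is more flexible than the nonparanormal family, but its graphs no longer express conditional independence. We ask which families avoid this loss. We consider families of absolutely continuous distributions, on any standard state space, that are closed under marginalization, Markov combination and total variation limits. We assume that the family is *tame*: the relevant part of each variable is detected by members whose densities are positive and satisfy an integrability condition. We prove that, once each variable is reduced to a sufficient statistic, such a family splits into two independent components, or is Gaussian in suitable coordinates, or consists of *all* distributions invariant under a compact group. No monotonicity, parametric form or Gaussian member is assumed. For families generated by smooth tame copulas, splitting is impossible and the Gaussian coordinate is one-dimensional, so every such family is described exactly. Among them, only the Gaussian families and the independence family have graphs that are determined by margins of bounded order.

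**Keywords:** Undirected graphical models; Markov combination; Nonparanormal family; Transelliptical family; Compact groups; Limit experiments.

## 1 Introduction

We study which families of multivariate distributions are suitable for conditional independence graphs. The standard example is the Gaussian family, whose graph is the support of the precision matrix (Dempster, 1972). The nonparanormal family of Liu et al. (2009) allows a monotone transformation of each variable. Its graph has the same meaning and can be estimated from rank correlations (Liu et al., 2012; Xue and Zou, 2012).

Liu, Han and Zhang (2013) enlarge the nonparanormal family to the transelliptical family. They show that it is closed under marginalization and conditioning, and that Kendall's tau recovers its graph at the Gaussian rate. Barber and Kolar (2018) add confidence intervals. However, unless the distribution is nonparanormal, a missing edge expresses conditional independence only in a hidden Gaussian layer (Liu, Han and Zhang, 2013, Theorem 3.10; see also Baba et al., 2004). Rossell and Zwiernik (2021) describe the weaker meaning that remains for the observed variables. This leaves open whether a different family could offer flexibility and keep conditional independence.

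To make the question precise, we require closure under two operations. *Marginalization* allows variables to be hidden. *Markov combination* (Dawid and Lauritzen, 1993) joins two distributions that agree on their shared variables, making the remaining variables conditionally independent. It is the operation that builds a model on a decomposable graph from its clique margins. We also include total variation limits, and call the resulting object a *Markov family*.

There are three evident ways to construct Markov families: take the Gaussian distributions, take all distributions with a given symmetry, or run two Markov families independently side by side. Our main result, Theorem 5.1, says that every tame Markov family exhibits one of these three structures. Tameness is a positivity and integrability condition, defined in Section 3.

In particular, suppose that a set of tame distributions is neither Gaussian nor split. Then it generates every distribution that shares its sufficient statistic and its symmetries. The theorem covers continuous, categorical, circular and vector-valued variables at once. For families generated by smooth tame copulas, Theorem 5.2 gives an exact description: such a family is the nonparanormal family with a possibly non-monotone transformation, or it is restricted only by a sufficient statistic and a symmetry.

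The proof finds a hidden Gaussian layer inside every tame family. Many weak, conditionally independent observations of $X$ are asymptotically equivalent to observing a function $A(X)$ in Gaussian noise. The conditional covariances of such functions generate a matrix algebra. If this algebra is reducible, the family splits. If the covariances are constant, the family is Gaussian. Otherwise every invariant function can be observed, and every invariant distribution can be built.

Markov combination is studied axiomatically by Dawid and Studený (1999) and Bloch and Fritz (2026). Faul et al. (2024) construct families that are stable under marginalization and conditioning. The closest classification known to us is that of Bulatov et al. (2013). It concerns Boolean functions under arbitrary products and sums, with all nonnegative unary weights available. Here the state space is arbitrary, no unary weights are available, and only consistent distributions may be combined.

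Several ideas are borrowed. That closed classes correspond to groups goes back to Krasner (1938), and our construction of the group is related to that of Lovász and Szegedy (2015) for graphons. That Gaussian operations become universal when one nonlinear operation is added is known in quantum computation (Lloyd and Braunstein, 1999). We also use limit experiments (Le Cam, 1986) and the device of moving a vector by many nearby projections (von Neumann, 1932).

Section 2 gives notation and Section 3 defines Markov families. Section 4 develops the main tool. Section 5 states the classification and its consequences, and Section 6 discusses its limits. Proofs are in the appendix.

## 2 Background

Let $(E,\mu)$ be a standard Borel probability space. Null sets are ignored throughout. A *law* is a probability measure on some $E^d$ that has a density with respect to $\mu^d$ and whose one-dimensional margins equal $\mu$.

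When $E=(0,1)$ with Lebesgue measure, laws are copulas with a density, and we call them simply copulas. Working with copulas amounts to allowing arbitrary increasing marginal transformations. The nonparanormal family corresponds to Gaussian copulas, and the transelliptical family to elliptical copulas. Both are *radially symmetric*: $(U_1,\dots,U_d)$ and $(1-U_1,\dots,1-U_d)$ have the same distribution.

We call $\mathbb E[f(Y)\mid X]$ the *regression* of $f$ on $X$, and call $f\mapsto\mathbb E[f(Y)\mid X]$ the operator of the pair $(X,Y)$. A function *has all moments* if it lies in $L^p$ for every finite $p$. The letter $N$ denotes a standard normal vector independent of everything else. The letters $y,y_0,y_1,\dots$, when used as random variables, denote *fresh* coordinates, which have distribution $\mu$ and are independent of everything else.

## 3 Markov Families

### 3.1 Definitions

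**Definition 3.1 (Markov family).** A nonempty set $\mathcal P$ of laws is a Markov family if it has the following properties.

- **(M1)** It is closed under reordering and deleting coordinates.
- **(M2)** If it contains laws of $(X,Z)$ and $(Z,Y)$ with the same margin for $Z$, then it contains the law of $(X,Z,Y)$ that has these margins and makes $X$ and $Y$ independent given $Z$. The vector $Z$ may be empty.
- **(M3)** It is closed under total variation limits.

A random vector is a *member* if its law is in $\mathcal P$. When we say that $(X,Y)$ is a member, $X$ and $Y$ may share coordinates, which are then listed once. The family *generated* by a set of laws is the smallest Markov family containing it.

For a set $\mathcal Q$ of laws, let $\mathcal S(\mathcal Q)$ be the $\sigma$-field on $E$ generated by the functions
$$x\mapsto \mathbb E[f(X_{\setminus j})\mid X_j=x],$$
over all laws in $\mathcal Q$, all $j$ and all bounded $f$. It is the smallest $\sigma$-field $\mathcal S$ for which the densities in $\mathcal Q$ are $\mathcal S^{\otimes d}$-measurable.

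Let the statistic $\pi$ generate $\mathcal S(\mathcal P)$. Replacing each $X_j$ by $\pi(X_j)$ loses no information about the law and respects (M1)–(M3). We call the resulting state space the *reduced space* of $\mathcal P$.

**Definition 3.2 (Tameness).** A law is tame if its density is positive and the following holds for each $j$: the density of $(X_j,X_{\setminus j})$ with respect to the product of the distributions of $X_j$ and $X_{\setminus j}$ lies in $L^r$ for some $r>2$. A Markov family $\mathcal P$ is tame if its tame members generate $\mathcal S(\mathcal P)$.

Laws with densities bounded away from zero and infinity are tame. Nonsingular Gaussian copulas are tame, since one may take $r<1+1/\rho$, where $\rho$ is the multiple correlation of $X_j$ with the other coordinates.

Every family generated by tame laws is tame, because (M1)–(M3) preserve $\mathcal S^{\otimes d}$-measurability of densities. So is every Markov family of copulas that contains one dependent Gaussian pair, whatever its other members are.

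### 3.2 Three Constructions

Each of the following is a Markov family.

1. *Normality.* Take all nonsingular Gaussian laws with standard normal margins.
2. *Symmetry.* Let a group $G$ act on $E$ and preserve $\mu$. Take the set $\mathcal P_G$ of all laws for which $(gX_1,\dots,gX_d)$ has the same distribution as $(X_1,\dots,X_d)$ for each $g\in G$.
3. *Independence.* Given Markov families on $E_1$ and $E_2$, take all products $P_1\otimes P_2$ of their members, as laws with state space $E_1\times E_2$.

## 4 Observable Functions

In this section $\mathcal P$ is a tame Markov family on its reduced space. We say that distributions on $E^d$ converge *weakly* if $\mathbb E\prod_j f_j(X_j)$ converges for all bounded measurable $f_j$.

**Lemma 4.1.** There are bivariate members whose operators $J_m$ are self-adjoint and converge strongly to the identity. Moreover, every law that is a weak limit of members is a member.

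An *experiment* on a member $X$ is a random element $S$ jointly distributed with $X$. Put
$$\delta(S,S')=\inf_\kappa\big\|\mathrm{law}(X,\kappa S)-\mathrm{law}(X,S')\big\|_{\rm TV},\qquad \Delta(S,S')=\max\{\delta(S,S'),\delta(S',S)\},$$
where $\kappa$ ranges over Markov kernels applied to $S$. This is Le Cam's distance, averaged over $X$.

*Resampling $X$ given $S$* means drawing a conditionally independent copy $X'$ of $X$ given $S$. The operator of $(X,X')$ is
$$K^Sf=\mathbb E\big[\,\mathbb E[f(X)\mid S]\,\big|\,X\big].$$

**Definition 4.2 (Observable function).** An experiment $S$ on a member $X$ is *available* if $\Delta(S_m,S)\to0$ for some members $(X,S_m)$ in which $S_m$ consists of new coordinates. A function $A$ of $X$, with values in a Euclidean space, is *observable* if $sA(X)+N$ is available for every $s>0$.

**Lemma 4.3.**

1. Conditionally independent available experiments are jointly available. Concatenations, scalar multiples, isometric images and limits in probability of observable functions are observable.
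2. If $(X,Y)$ is a member and $A\in L^2$ is observable on $Y$, then $\mathbb E[A(Y)\mid X]$ is observable on $X$.
3. If $A$ is observable on $X$ and $Z$ is a subvector of $X$, then resampling given $(Z,A+N)$ yields a member $(X,X')$.

The next lemma is the only place where tameness is used.

**Lemma 4.4.** The observable functions of one coordinate that have all moments generate the $\sigma$-field of $E$.

Let $\Phi:E\to\mathbb R^k$ be observable and centered, with all moments and an invertible covariance matrix $C$. For a member $X$, consider the regressions $\mathbb E[\Phi(Y)\mid X]$, where $Y$ is a single coordinate and $(X,Y)$ is a member. Let $\mathcal W(X)$ consist of the functions with all moments in the $L^2$-closed linear span of these regressions.

Let $\mathcal M(Z)$ consist of the $k\times k$ matrix functions $M(Z)$ with all moments such that $M(Z)\Phi(y)\in\mathcal W(Z,y)$. By (M2), if $(X,Z)$ is a member, then regression on $X$ maps $\mathcal W(Z)$ into $\mathcal W(X)$ and $\mathcal M(Z)$ into $\mathcal M(X)$.

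**Lemma 4.5.**

1. Every element of $\mathcal W(X)$ is observable, and $C^{-1/2}\Phi(y)\in\mathcal W(y)$.
2. Suppose $C=I$. If $Z$ is a subvector of $X$ and $f,A\in\mathcal W(X)$, then $\mathrm{Cov}(f,A\mid Z)\in\mathcal M(Z)$. The set $\mathcal M(Z)$ is an algebra that contains $I$ and is closed under transposition.

Part 1 includes differences of regressions, although (M1)–(M3) involve only nonnegative densities. The negative signs come from conditioning on overlapping sums.

## 5 Theoretical Properties

### 5.1 The Classification

**Theorem 5.1.** Let $\mathcal P$ be a tame Markov family on its reduced space $(E,\mu)$. At least one of the following holds.

- **(S) The family splits.** The space $(E,\mu)$ is a product of two nontrivial probability spaces. In every member, the first components of all coordinates are independent of the second components of all coordinates.
- **(G) The family is Gaussian.** There is a nonzero closed space $H\subset L^2(\mu)$ of centered functions that generates the $\sigma$-field of $E$. In every member, the variables $\varphi(X_j)$, for $\varphi\in H$ and $j\le d$, are jointly Gaussian. If $\dim H=1$, every positive definite correlation matrix occurs.
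- **(I) The family is defined by a symmetry.** There is a compact group $G$ acting on $E$ and preserving $\mu$ such that $\mathcal P=\mathcal P_G$.

In case (I), suppose that $\mathcal P$ is generated by $\mathcal Q$, and let $G'$ be the group of all symmetries of $\mathcal Q$. Then $G\subset G'$, so $\mathcal P\subset\mathcal P_{G'}\subset\mathcal P_G=\mathcal P$. Thus a law on the reduced space can be built from $\mathcal Q$ if and only if it has all the symmetries of $\mathcal Q$.

Case (G) cannot occur on a finite space. A family generated by strictly positive contingency tables therefore splits, or is the full invariant family of a permutation group on its reduced space.

For real-valued data, a smoothness condition removes case (S). Call a copula *smooth* if, for each $j$, the conditional distribution of $U_{\setminus j}$ given $U_j=u$ is locally Lipschitz in $u\in(0,1)$ for the total variation distance.

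**Theorem 5.2.** Let $\mathcal P$ be a Markov family of copulas whose smooth tame members generate $\mathcal S(\mathcal P)$. This holds if $\mathcal P$ is generated by smooth tame copulas. Then one of the following holds.

- **(a)** There is a function $\varphi$, not necessarily monotone, with $\varphi(U)\sim N(0,1)$, such that $\mathcal P$ consists exactly of the copulas with densities
$$|\Sigma|^{-1/2}\exp\{-\tfrac12z^T(\Sigma^{-1}-I)z\},\qquad z_j=\varphi(u_j),$$
where $\Sigma$ ranges over the positive definite correlation matrices.
- **(b)** On its reduced space, $\mathcal P=\mathcal P_G$ for a compact group $G$.

Table 1 gives examples. Its first three generators have operators of finite rank, which excludes (a), and their symmetries are read off from their eigenfunctions. The Potts operator is a multiple $\lambda\notin\{0,1\}$ of the identity on centered functions, which excludes (S).

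**Table 1.** Families generated by one pair. Here $0<\theta<1/2$ and $w(u)=3(2u-1)^2-1$.

| Generator | Generated family |
|---|---|
| $1+\theta(2u-1)(2v-1)$ | all radially symmetric copulas |
| $1+\theta\,w(u)w(v)$ | all copulas whose density depends only on the $(2u_j-1)^2$ |
| $1+\theta\cos2\pi(u-v)$ | all copulas invariant under rotations and reflections of the circle |
| a dependent Potts pair at finite temperature | all laws invariant under permutations of the states |

### 5.2 Relationship with the Nonparanormal and Transelliptical Families

Rank correlation methods use only bivariate margins. The next result identifies the families in which margins of any bounded order can suffice.

**Corollary 5.3.** Let $\mathcal P$ satisfy the assumptions of Theorem 5.2 and contain a dependent law. There is an $r$ such that the conditional independence graph of a member is determined by its $r$-dimensional margins if and only if $\mathcal P$ is of type (a).

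We return to the question of Section 1.

**Corollary 5.4.** Let $\mathcal P$ be a Markov family of copulas that contains a dependent Gaussian pair and at least one non-Gaussian copula.

1. $\mathcal P$ is the family of all radially symmetric copulas, or the family of all copulas. In particular, the transelliptical copulas with densities generate all radially symmetric copulas.
2. Suppose that a test based on $n$ independent observations has level $\alpha$ over the trivariate members satisfying $U_1\perp U_2\mid U_3$. Then its power against every radially symmetric copula, including every Gaussian one, is at most $\alpha$.

Part 2 adapts the impossibility theorem of Shah and Peters (2020), whose null hypothesis contains all absolutely continuous distributions satisfying the conditional independence.

## 6 Discussion

The loss of conditional independence in the transelliptical model cannot be repaired by a better semiparametric family, as long as (M1)–(M3) and the assumptions of Theorem 5.2 are kept. Outside the Gaussian case, the only restrictions that survive these operations are a sufficient statistic and a symmetry. Models that impose more structure must give up an operation or one of the assumptions.

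The results have three limits. First, Theorem 5.1 does not describe how the two components are related in case (S). Second, copulas with tail dependence are not tame. The theorem covers a family containing $t$ copulas together with a dependent Gaussian pair, but we have not treated the family generated by $t$ copulas alone. Third, we give no bound on the number of hidden variables needed for a given accuracy.

## A Proofs

### A.1 Auxiliary Lemmas

**Lemma A.1.** Let $Z$ be a function of $X$, and let $f,g$ be bounded.

1. If $\Delta(S_m,S)\to0$, then $\langle f,K^{Z,S_m}g\rangle\to\langle f,K^{Z,S}g\rangle$. The same holds if the distribution of $X$ varies with $m$ and the joint distributions of $(X,S_m)$ converge in total variation to that of $(X,S)$.
2. If $\Delta(S_m,S)\to0$ and $h(X)$ is an integrable vector, then $\mathbb E[h\mid S_m]\to\mathbb E[h\mid S]$ in distribution.
3. For any experiment $S$ and function $A$, we have $K^{S,sA+N}\to K^{S,A}$ strongly as $s\to\infty$.

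*Proof.* For $|f|\le1$,
$$\langle f,K^{Z,S}f\rangle=\mathbb Ef^2-\inf_{|e|\le1}\mathbb E\{f-e(Z,S)\}^2 .$$
The infimum is a Bayes risk with bounded loss. It is therefore continuous in $\Delta$ and in total variation, and polarization gives part 1.

For part 2, truncation reduces the claim to bounded $h$. Put $\hat h(S)=\mathbb E[h\mid S]$, and choose $\kappa_m$ such that $(X,\kappa_mS_m)\to(X,S)$ in total variation. The risk of $\hat h(\kappa_mS_m)$ and the Bayes risk of $S_m$ have the same limit. By the Pythagorean identity, $\mathbb E[h\mid S_m]-\hat h(\kappa_mS_m)\to0$ in $L^2$.

For part 3, approximate $\mathbb E[f\mid S,A]$ by a bounded $e(S,A)$ that is continuous in $A$, and use the predictor $e(S,A+N/s)$. ∎

The next lemma is a form of Le Cam's local asymptotic normality.

**Lemma A.2.** Let $\nu$ be a probability measure, and let $U$ be a centered vector function with identity covariance under $\nu$. Let $\beta_n\ge0$ have norm one in $L^2(\nu)$, with $\beta_n\to1$ in $L^2(\nu)$. Suppose that $\varepsilon_n\to0$ and that the densities $p_n(x,\cdot)$ satisfy, for almost every $x$,
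$$\big\|\sqrt{p_n(x,\cdot)}-\beta_n-\tfrac12\varepsilon_n\langle A(x),U\rangle\big\|_{L^2(\nu)}=o(\varepsilon_n).$$
Then the experiment consisting of $\lfloor\varepsilon_n^{-2}\rfloor$ independent draws $Y_i$ from $p_n(X,\cdot)$ converges in $\Delta$ to $A(X)+N$.

*Proof.* Take the $Y_i$ independent with density $\beta_n^2$ as the reference distribution. Let $U_n$ be $U\,1\{\beta_n\ge1/2\}/\beta_n$, centered under this density. Then $\beta_nU_n\to U$ in $L^2(\nu)$ and $|U_n|\le2|U|+o(1)$. Lindeberg's condition follows, so $N_n=\varepsilon_n\sum_iU_n(Y_i)$ is asymptotically standard normal.

Fix $x$, write $A=A(x)$, and put $W=\sqrt{p_n}/\beta_n-1$. Under the reference distribution, $W=\frac12\varepsilon_n\langle A,U_n\rangle+o(\varepsilon_n)$ in $L^2$, and
$$\mathbb EW=-\tfrac12\|\sqrt{p_n}-\beta_n\|^2=-\varepsilon_n^2|A|^2/8+o(\varepsilon_n^2).$$
Thus $\max_i|W_i|\to0$ and $\sum_iW_i^2\to|A|^2/4$ in probability. The log likelihood ratio is
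$$2\sum_i\log(1+W_i)=\langle A,N_n\rangle-|A|^2/2+o_P(1).$$

Couple the reference sample with a standard normal vector $N$ so that $N_n-N\to0$ in probability. The likelihood ratio then differs by $o_P(1)$ from $\exp(\langle A,N\rangle-|A|^2/2)$, which has a fixed distribution and mean one. By Scheffé's argument, the two corresponding distributions of the sample and $N$ are at total variation distance $o(1)$. The coupling does not depend on $x$, so its two conditional kernels serve as $\kappa$. Integrating over $x$ completes the proof. ∎

**Lemma A.3.** Let $Z$ be a function of $X$. Let $f$ and $A$ have all moments, with $\mathbb E[f\mid Z]=0$ and $\mathbb E[A\mid Z]=0$. Put $K_t=K^{Z,\sqrt tA+N}$. Then
$$t^{-1}K_tf\to\mathbb E[fA^T\mid Z]\,A\quad\text{in }L^2\text{ as }t\to0.$$
If $Z$ is trivial, then $|K_tf|\le c_A\,t\,(1+|A|^2)\|f\|_\infty$ for small $t$, with $c_A$ independent of $f$.

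*Proof.* We may take $f$ scalar. Put $\sigma=1+\mathbb E[f^8+|A|^8\mid Z]$ and $\mathcal E=\{t\sigma\le1/2,\ t|A|^2\le1\}$.

Given $Z$, observing $\sqrt tA+N=v$ tilts the distribution of $X$ by
$$w=\exp(\sqrt t\langle A,v\rangle-t|A|^2/2)\le e^{|v|^2/2}.$$
When $t\sigma\le1/2$, Jensen's inequality gives $\mathbb E[w\mid Z]\ge e^{-1/4}$. Let $m(v)$ be the tilted mean of $f$. Its gradient is $\sqrt t\,c_t(v)$, where $c_t(v)$ is the tilted covariance of $f$ and $A$. Hölder's inequality with eighth moments gives $|c_t(v)|\le2\sigma e^{|v|^2/8}$.

Integrating the gradient gives
$$K_tf=\mathbb E_N\,m(\sqrt tA+N)=\alpha_t(Z)+tD_t,\qquad D_t=\int_0^1\mathbb E_N\,c_t(u\sqrt tA+N)\,du\;A,$$
where $\alpha_t=\mathbb E_Nm(N)$. On $\mathcal E$, $|D_t|$ is at most a constant times $\sigma|A|$. By dominated convergence, $D_t1_{\mathcal E}\to D:=\mathbb E[fA^T\mid Z]A$ in $L^2$.

The probability of $\mathcal E^c$ decays faster than any power of $t$, and $K_tf$ is bounded in $L^4$. Hence $K_tf=\alpha_t1_{\mathcal E}+tD+o(t)$ in $L^2$. Conditioning on $Z$ gives $\alpha_t\mathbb P(\mathcal E\mid Z)=o(t)$ in $L^2$. Since $\mathbb P(\mathcal E\mid Z)\ge1/2$ when $t\sigma\le1/2$, the first claim follows.

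For trivial $Z$ and $|f|\le1$, we have $|K_tf-\alpha_t|\le c\,t|A|$ on $\mathcal E$, and $|K_tf-\alpha_t|\le2\le2t|A|^2$ off $\mathcal E$. Taking expectations gives $\alpha_t=O(t)$, uniformly in $f$. ∎

### A.2 Proof of Lemma 4.1

Countably many regressions $\mathbb E[f(X_{\setminus j})\mid X_j]$ generate the $\sigma$-field of $E$. Starting from one coordinate $X$, use (M2) to attach conditionally independent vectors $Z_1,Z_2,\dots$, among which each of the corresponding vectors $X_{\setminus j}$ occurs infinitely often. By the law of large numbers, $X$ is a function of $(Z_1,Z_2,\dots)$. By martingale convergence, $J_m=K^{Z_1,\dots,Z_m}$ tends strongly to the identity. It is the operator of a member, by (M2) and (M1).

Let members $P_n$ converge weakly to a law $P$. Passing each coordinate through $J_m$ gives members $J_m^{\otimes d}P_n$. Approximate the kernel of $J_m$ within $\delta$ in $L^1(\mu^2)$ by its average over the cells of a finite product partition. For every law $R$, this changes $J_m^{\otimes d}R$ by at most $d\delta$ in total variation, and the result depends only on finitely many cell probabilities of $R$.

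Hence $J_m^{\otimes d}P_n\to J_m^{\otimes d}P$ in total variation. Since $P$ has a density, also $J_m^{\otimes d}P\to P$ in total variation. Apply (M3) twice. ∎

### A.3 Proof of Lemma 4.3

*Part 1.* Combine the approximating members over $X$, and use that $\Delta$ is subadditive over conditionally independent experiments. For limits, use $\Delta(sA+N,sA'+N)\le\mathbb E\min(1,s|A-A'|)$. The remaining claims are immediate.

*Part 2.* An experiment available on $Y$ is also available on $X$: combine over $Y$, and note that $\Delta$ does not increase. Thus any number of conditionally independent copies of $\varepsilon A(Y)+N$ is available on $X$.

Given $X=x$, the square root of the density of one copy at $v$, relative to the standard normal distribution, is the conditional $L^2$ norm of
$$\exp(\varepsilon\langle A,v\rangle/2-\varepsilon^2|A|^2/4).$$
This function equals $1+\varepsilon\langle A,v\rangle/2+o(\varepsilon)$ in $L^2$ of $(A,v)$, by dominated convergence. Norms are 1-Lipschitz, so the square root of the density is $1+\frac\varepsilon2\langle\mathbb E[A\mid x],v\rangle+o(\varepsilon)$ in $L^2$. Apply Lemma A.2 with $\beta_n=1$, and with $sA$ in place of $A$.

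*Part 3.* For a member $(X,S_m)$, resampling given $(Z,S_m)$ is a Markov combination followed by marginalization. By Lemma A.1, these members converge weakly to the desired distribution. That distribution has a density, because $A+N$ has a positive likelihood. Apply Lemma 4.1. ∎

### A.4 Proof of Lemma 4.4

**Step 1: a spectral expansion.** Let $T$ be the operator of a bivariate member. Assume that $T$ is self-adjoint and positive semidefinite, has a kernel in $L^r$ with $r>2$, and has norm less than one on centered functions.

The operator $T$ maps $L^2$ to $L^r$. By interpolation with $L^\infty$, it maps $L^q$ to $L^{qr/2}$ for $q\ge2$. So for each finite $p$ there is an $n_0$ such that the normalized eigenfunctions with $\lambda_i>0$ satisfy $\|\psi_i\|_p\le c\lambda_i^{-n_0}$.

Fix an eigenvalue $\lambda\in(0,1)$, let $\Psi$ be an orthonormal basis of its eigenspace, and put $\varepsilon=\lambda^n$. Since $\sum_i\lambda_i^2<\infty$, the kernel of $T^n$ satisfies
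$$T^n(x,y)=1+q_n(x,y)+\varepsilon\langle\Psi(x),\Psi(y)\rangle+o(\varepsilon)\quad\text{in every }L^p,\ p<\infty.$$
Here $q_n$ collects the finitely many eigenvalues in $(\lambda,1)$. It decays geometrically in every $L^p$, at a rate independent of $p$. Therefore the set $\{|q_n|>1/2\}$ has measure smaller than any power of $\varepsilon$. Taking square roots separately on this set and on its complement gives
$$\sqrt{T^n(x,y)}=b_n(x,y)+\tfrac\varepsilon2\langle\Psi(x),\Psi(y)\rangle+o(\varepsilon),\qquad b_n=(1+q_n)_+^{1/2}\to1,\tag{A.1}$$
in every $L^p$.

If $\lambda$ is the largest eigenvalue below one, then $b_n=1$. Lemma A.2, applied along a subsequence with $\varepsilon_n=\varepsilon/s$, shows that $\Psi$ is observable.

**Step 2: the first eigenspace that is missed.** Let $\mathcal A$ be the $\sigma$-field generated by the functions in the lemma, and let $a$ be a countable list of them that generates $\mathcal A$. Suppose that $\mathcal A$ is not the whole $\sigma$-field.

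For a tame member, the operator $T$ that resamples $X_j$ given $X_{\setminus j}$ has a positive kernel, which lies in $L^r$ by Minkowski's inequality. So $T$ satisfies the assumptions of Step 1. The closure of its range contains all regressions on $X_j$ of bounded functions of $X_{\setminus j}$.

By tameness of $\mathcal P$, some such $T$ has a positive eigenvalue whose eigenspace is not $\mathcal A$-measurable. Let $\lambda$ be the largest one. Then $b_n(x,y)$ depends on $x$ only through $a(x)$.

Draw $X_1$ and $X_2$ independently from a center $Y$ using $T^n$. The density of $(X_1,X_2)$ is $T^{2n}$, which tends to one. Multiply two copies of (A.1) and normalize. Along a subsequence, for almost every $x$, the conditional density $p_n(x,\cdot)$ of $Y$ then satisfies
$$\sqrt{p_n(x,\cdot)}=\beta_n+\tfrac\varepsilon2\langle\Psi(x_1)+\Psi(x_2),\Psi\rangle+o(\varepsilon)\quad\text{in }L^2(\mu).$$
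Here $\beta_n$ is $b_n(x_1,\cdot)b_n(x_2,\cdot)$ divided by its norm, and it depends only on $Z=(a(x_1),a(x_2))$. The normalization contributes only $o(\varepsilon)$ because $\langle\beta_n,\Psi\rangle\to0$.

Resample $(X_1,X_2)$ given $Z$ and $\lfloor s^2\varepsilon^{-2}\rfloor$ conditionally independent copies of $Y$. The resulting pair $(X_1,X_2')$ is a weak limit of members. To see this, replace $Z$ by Gaussian observations of finitely many of its components, and use Lemma A.1 and martingale convergence.

Now let $n\to\infty$. Replacing the distribution of $(X_1,X_2)$ by $\mu^2$ changes Bayes risks by $o(1)$. Apply Lemmas A.2 and A.1 conditionally on $Z$. The pair $(X_1,X_2')$ converges weakly to the pair obtained from independent $X_1,X_2$ by resampling given
$$Z\quad\text{and}\quad s\{\Psi(X_1)+\Psi(X_2)\}+N.$$
Let $D$ be the operator of this limit pair.

**Step 3: a contradiction.** By symmetry, $D$ is self-adjoint. It annihilates centered $\mathcal A$-measurable functions, because $a(X_2')=a(X_2)$ is independent of $X_1$. Put $\tilde\Psi=\Psi-\mathbb E[\Psi\mid\mathcal A]\ne0$. Lemma A.3 gives
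$$D\Psi=D\tilde\Psi=s^2\,\mathbb E[\tilde\Psi\tilde\Psi^T]\,\tilde\Psi+o(s^2),$$
so $D\Psi\ne0$ for small $s$. Hence $DTD$ is nonzero on centered functions.

The operator $DTD$ has a kernel in $L^r$ and is a weak limit of operators of members. By Lemma 4.1 it is the operator of a member, and it satisfies the assumptions of Step 1. Its top centered eigenfunctions therefore form an observable function with all moments. They are then $\mathcal A$-measurable, so $D$ annihilates them. This is a contradiction. ∎

### A.5 Proof of Lemma 4.5

Let $\mathcal R(X)$ be the $L^2$-closure of the set of nonnegative multiples of regressions $\mathbb E[\Phi(Y)\mid X]$. These sets are stable under regression, and their elements are observable by Lemma 4.3. We show that $\mathcal R(X)$ is a linear space.

Let $f$ and $A$ be centered with all moments, and suppose that resampling given $\sqrt tA+N$ yields a member for each $t$. This holds when $A$ is observable. Lemma A.3 gives
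$$f\in\mathcal R(X)\ \Longrightarrow\ \mathbb E[fA^T]\,A\in\mathcal R(X).\tag{A.2}$$
Taking $f=A=\Phi$ and then regressing shows that $C\mathcal R\subset\mathcal R$. Write $\Phi_i=\Phi(y_i)$.

**Step 1: two independent coordinates.** Fix $c>0$. Let $1+r_t$ be the kernel of $K_t=K^{\sqrt t\Phi+N}$ on one coordinate. By Lemma A.3,
$$\int|r_t(x,y)|\,\mu(dx)\le c_\Phi\,t\,(1+|\Phi(y)|^2).$$
Draw $X_1$ and $X_2$ independently from a center $Y$ using $K_{ct}$ and $K_t$. Their density $\nu_t$ tends to one in $L^1$. Also, in $L^1(\mu^2)$,
$$\nu_t\,\mathbb E[\Phi(Y)\mid x]=K_{ct}\Phi(x_1)+K_t\Phi(x_2)+\int\Phi(y)\,r_{ct}(x_1,y)\,r_t(x_2,y)\,\mu(dy)=tA(x)+o(t),$$
where $A(x)=C\{c\Phi(x_1)+\Phi(x_2)\}$.

The function $t^{-1}\mathbb E[\Phi(Y)\mid X]$ is observable under $\nu_t$ and tends to $A$ in probability. By Lemmas 4.3, A.1 and 4.1, resampling an independent pair given $sA+N$ yields a member. Now (A.2) with $f=\Phi_2$ gives $C^3(c\Phi_1+\Phi_2)\in\mathcal R(y_1,y_2)$.

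**Step 2: sums.** Let $g_1,\dots,g_p\in\mathcal R(X)$ be positive multiples of regressions. By Step 1 and regression, each $A_i=C^3(g_i+\Phi_0)$ is observable on $(X,y_0)$. Apply (A.2) with $f=\Phi_0$ and $A=(A_1,\dots,A_p)$, and then regress on $X$. This gives $C^7\sum_ig_i\in\mathcal R(X)$. By closure, the same holds for arbitrary $g_i\in\mathcal R(X)$.

**Step 3: negatives.** Take three disjoint blocks of $n$ fresh coordinates. Let $B_i$ be $n^{-1/2}$ times the sum of $\Phi$ over block $i$. By Step 2, $C^7B_1\in\mathcal R$, and the function $C^7(B_1+B_2,\ B_2+B_3)$ is observable. Put
$$S=sC^7(B_1+B_2,\ B_2+B_3)+N,\qquad f=K^S(C^7B_1)\in\mathcal R.$$
Apply (A.2) with $A=\Phi(y)$, where $y$ is in the third block. By symmetry within that block,
$$C^7\,\mathbb E\big[\mathbb E[B_1\mid S]\,\mathbb E[B_3\mid S]^T\big]\,\Phi(y)\in\mathcal R(y).$$

As $n\to\infty$, the expectation tends to its value for independent $N(0,C)$ vectors $B_i$. Indeed, by the central limit theorem the density of $S$ and the posterior means converge pointwise, and fourth moments stay bounded.

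As $s\to\infty$, the Gaussian value tends to $-C/3$. This is because the projection of $\mathbb R^3$ onto the span of $(1,1,0)$ and $(0,1,1)$ has $(1,3)$ entry $-1/3$. Hence $-C^8\mathcal R\subset\mathcal R$.

Let $\mathcal L$ be the closed linear span of $\mathcal R(X)$. Steps 2 and 3 give $C^{15}\mathcal L\subset\mathcal R(X)$. The space $\mathcal L$ is invariant under $C$, and therefore under $C^{-1}$ and $C^{-1/2}$, which are polynomials in $C$. Thus $\mathcal L=\mathcal R(X)$, and part 1 follows.

**Step 4: conditional covariances.** Resample $(X,y)$ given $Z$ and $\sqrt t\{A+\Phi(y)\}+N$, and apply the resulting operator to $f-\mathbb E[f\mid Z]$. Lemma A.3 gives
$$\mathrm{Cov}(f,A\mid Z)\,\{A-\mathbb E[A\mid Z]+\Phi(y)\}\in\mathcal W(X,y).$$
Regressing on $(Z,y)$ shows that $\mathrm{Cov}(f,A\mid Z)\in\mathcal M(Z)$. For $M,M'\in\mathcal M(Z)$, the choice $f=M\Phi_1$ and $A=M'\Phi_1$ gives $MM'^T\in\mathcal M(Z)$. Since $I\in\mathcal M(Z)$, part 2 follows. ∎

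### A.6 Proof of Theorem 5.1

If $\mu$ is a point mass, (I) holds. Otherwise Lemmas 4.3–4.5 give finite-dimensional spaces $V_1\subset V_2\subset\cdots$ of centered functions with all moments. Together they generate the $\sigma$-field of $E$, and each has an observable orthonormal basis $\Phi^l$.

Regard $\Phi^l$ as $V_l$-valued, and write $\mathcal W^l$ and $\mathcal M^l$ for its spaces. Let $H$ be the closure of $\bigcup_lV_l$, and let $P_l$ be the projection onto $V_l$.

**Step 1: the algebras.** Let $\mathfrak A_l$ be the span of the essential values of all $M\in\mathcal M^l(Z)$, over all members $Z$. Let $\mathfrak B_l$ be the corresponding span for centered $M$. Multiplying functions of independent members shows that $\mathfrak A_l$ is an algebra and that $\mathfrak B_l$ is an ideal in it. Both are closed under transposition.

Let $l\le m$. Applying (A.2) with $f=\Phi^m$ and $A=\Phi^l$ gives $\Phi^l\in\mathcal W^m$. Hence $\mathcal W^l=P_l\mathcal W^m\subset\mathcal W^m$, and so
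$$\mathcal M^l=P_l\mathcal M^mP_l\subset\mathcal M^m.\tag{A.3}$$
Thus $\mathfrak A=\bigcup_l\mathfrak A_l$ is an algebra of operators on $H$. It contains each $P_l$, and $P_l\mathfrak AP_l=\mathfrak A_l$.

**Step 2: cases (G) and (S).** Fix a member $X$ and an index $l$. Put
$$F=(\Phi^l(X_1),\dots,\Phi^l(X_d)),\qquad \psi(v)=\log\mathbb E\exp(\langle v,F\rangle-|F|^2/2).$$
Then $\nabla^2\psi(v)=\mathrm{Cov}(F\mid F+N=v)$.

The experiment $F+N$ is a $\Delta$-limit of vectors $Z_m$ such that $(X,Z_m)$ is a member. By Lemma 4.5, the $d^2$ blocks of $\mathrm{Cov}(F\mid Z_m)$ belong to $\mathcal M^l(Z_m)$. By Lemma A.1, they converge in distribution to the blocks of $\nabla^2\psi(F+N)$. Since $F+N$ has full support, every block of $\nabla^2\psi(v)$ lies in $\mathfrak A_l$ for all $v$. If $\mathfrak B_l=0$, the blocks are also constant in $v$.

Suppose that $\mathfrak B_l=0$ for all $l$. Then each $\psi$ is quadratic, so each $F$ is Gaussian. This is case (G), whose last assertion is proved in Step 7.

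Suppose that some $V_l$ is the orthogonal sum of nonzero $\mathfrak A_l$-invariant spaces $U$ and $U'$. Let $H_1$ be the closed span of $\mathfrak AU$, and let $H_2$ be its orthogonal complement in $H$. Both are $\mathfrak A$-invariant, and $U'\subset H_2$ by (A.3). Every $V_m$ splits accordingly, because $P_m\in\mathfrak A$.

Each $\psi$ is then a sum of a function of the $H_1$ components and a function of the $H_2$ components. The weight $e^{-|F|^2/2}$ also factorizes. So these two parts of $F$ are independent, which is case (S).

In the remaining case, after dropping finitely many $l$, every $\mathfrak A_l$ is irreducible and $\mathfrak B_l\neq0$. The unit of $\mathfrak B_l$ is a central orthogonal projection of $\mathfrak A_l$, so $\mathfrak B_l=\mathfrak A_l$. We prove (I).

**Step 3: inner products.** Fix $l$ and omit it from the notation. Let $\mathcal T$ be the space of four-linear forms $t$ on $V$ such that
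$$t(\cdot,\Phi_1,\Phi_2,\Phi_3)\in\mathcal W(y_1,y_2,y_3).$$
Equivalently, $t(\cdot,\cdot,\Phi_2,\Phi_3)\in\mathcal M(y_2,y_3)$. The first description shows that $\mathcal T$ is invariant under permutations of the last three arguments. The second shows invariance under exchange of the first two. Hence $\mathcal T$ is invariant under all permutations.

Regard $t$ as an operator on $V\otimes V$, pairing the first two arguments against the last two. Then $\mathcal T$ is closed under composition, because
$$\mathrm{Cov}\big(t(\cdot,\Phi_1,\Phi_3,\Phi_4),\ t'(\Phi_3,\Phi_4,\cdot,\Phi_2)\,\big|\,y_1,y_2\big)=(t\circ t')(\cdot,\Phi_1,\cdot,\Phi_2).$$
For centered $M\in\mathcal M(Z)$, the form $t_M(a,b,c,d)=\mathbb E\langle a,Mb\rangle\langle c,Md\rangle$ belongs to $\mathcal T$, because
$$\mathrm{Cov}(M\Phi_1,M\Phi_2\mid y_1,y_2)=t_M(\cdot,\Phi_1,\cdot,\Phi_2).$$
The operator $t_M$ is positive semidefinite, and its range is the span of the values of $M$. So some finite sum $t$ of such forms has range $\mathfrak A$.

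Let $\Lambda$ be skew-symmetric and commute with $\mathfrak A$. Write $\Lambda_i$ for its action on the $i$th argument of $t$. Fixing any two arguments of $t$ leaves a matrix in $\mathfrak A$, so $(\Lambda_i+\Lambda_j)t=0$ for all $i\ne j$. Using three indices gives $\Lambda_1t=0$. Since $I$ is in the range of $t$, we get $\Lambda=0$.

Symmetric matrices commuting with $\mathfrak A$ are scalar, by irreducibility. The double commutant theorem now shows that $\mathfrak A$ contains all matrices. Therefore $t$ is invertible, and the identity on $V\otimes V$ is a polynomial in $t$ without constant term. It follows that the identity belongs to $\mathcal T$. Permuting its arguments gives
$$\Phi_1\Phi_2^T\in\mathcal M(y_1,y_2),\qquad\langle\Phi_1,\Phi_2\rangle I\in\mathcal M(y_1,y_2).\tag{A.4}$$
If $M\in\mathcal M(Z)$, averaging $\Phi_1\Phi_2^TM\Phi_2\Phi_1^T$ over $y_1,y_2$ shows that $(\operatorname{tr}M)I\in\mathcal M(Z)$.

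**Step 4: the group.** From now on put $\Phi=\Phi^1$ and $k=\dim V_1$. Let $\mathcal I_n$ be the set of real functions $F$ on $E^n$ with $F\cdot I\in\mathcal M^1(y_1,\dots,y_n)$. These sets are algebras and are stable under regression. By (A.3) and (A.4), $\mathcal I_2$ contains $\langle\Phi^l(y_1),\Phi^l(y_2)\rangle$ for every $l$.

We first show that $\mathcal I_n$ contains all bounded $\sigma(\mathcal I_n)$-measurable functions. Put $\rho(u)=\mathbb E\,|\mathbb E[\Phi\mid u\Phi+N]|^2$. This function is bounded and continuous, and it vanishes only at $u=0$.

Let $F\in\mathcal I_n$ and $Z=(y_1,\dots,y_n)$. Let $f$ be the image of $\Phi(y)$ under resampling given $(Z,F\Phi(y)+N)$. Then $f\in\mathcal W^1(Z,y)$, and
$$\rho(F)=\operatorname{tr}\mathrm{Cov}(f,\Phi(y)\mid Z)\in\mathcal I_n.$$
The functions $\rho(F-c)$ with $c$ rational generate $\sigma(F)$. The claim follows from the functional monotone class theorem.

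Identify $E$ with $\prod_lV_l$ through $x\mapsto(\Phi^l(x))_l$. Let $G$ be the set of $g\in\prod_lO(V_l)$ that preserve $\mu$ and every function in every $\mathcal I_n$. It is a closed subgroup, and hence compact. We claim that
$$\text{every bounded }G\text{-invariant function on }E^n\text{ belongs to }\mathcal I_n.\tag{A.5}$$

Choose a countable $L^2$-dense subset of each $\mathcal I_n$, including the inner products above. Call $\omega\in E^{\mathbb N}$ typical if two conditions hold. First, its empirical distribution converges to $\mu$. Second, for each chosen $F$, the empirical distribution of $(x,F(x))$ over consecutive disjoint blocks $x$ of $\omega$ converges to the distribution of $(X,F(X))$, where $X\sim\mu^n$. Almost every $\omega$ is typical.

Suppose that all chosen functions agree on corresponding tuples of distinct coordinates of two typical sequences $\omega$ and $\omega'$. The inner products between distinct coordinates then agree. Typicality ensures that any tail of either sequence spans each $V_l$, so these inner products also determine the norms. Hence $\omega'=g\omega$ for some $g\in\prod_lO(V_l)$.

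Typicality further gives $g\mu=\mu$, and shows that $(gX,F(X))$ and $(X,F(X))$ have the same distribution. So $F\circ g=F$ almost everywhere, and $g\in G$.

Thus the chosen functions determine the $G$-orbit of a typical sequence. On a standard Borel space, this implies that every invariant function is measurable with respect to them, up to null sets. By martingale convergence, a bounded invariant $F$ on $E^n$ is a limit of bounded elements of $\mathcal I_m$ as $m\to\infty$. Regressing on the first $n$ coordinates proves (A.5).

**Step 5: every invariant law is a member.** Let $\Omega=(E^{\mathbb N},\mu^{\mathbb N})$, and let $\Pi_n$ be conditional expectation given the first $n$ coordinates. Call an operator on $L^2(\Omega)$ *finite* if it has the form
$$f\mapsto\mathbb E[(\Pi_nf)(X')\mid X],$$
where $(X,X')$ is a member and $X,X'\sim\mu^n$. The order $n$ can always be increased by appending fresh coordinates. Products of finite operators are finite, by (M2). Their weak closure $\mathcal K$ is closed under products, because multiplication is separately weakly continuous.

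We claim that $K^{Z,F}\in\mathcal K$ for every set $Z$ of coordinates and every invariant real function $F$. First let $Z$ be finite, and let $F$ be bounded and depend on finitely many coordinates. By (A.5), the function
$$A_m=s(km)^{-1/2}\big(F\Phi(y_1),\dots,F\Phi(y_m)\big)$$
is observable, with the $y_i$ fresh. Given the $y_i$, observing $A_m+N$ is equivalent to observing $s_mF+N$, where $s_m\to s$ almost surely. Resample given $Z$, the $y_i$ and $A_m+N$, and then delete the $y_i$. In the limit this gives $K^{Z,sF+N}\in\mathcal K$.

Now approximate a general invariant $F$ in probability by bounded invariant functions of finitely many coordinates. Then let $Z$ increase, and finally let $s\to\infty$. Lemma A.1 and martingale convergence prove the claim.

Split the coordinates of $\Omega$ into three infinite sequences $\omega,\eta,\zeta$. The compact group $G$ acts freely on almost every $\omega$. So there is a Borel map $\gamma$ into $G$ with $\gamma(g\omega)=g\gamma(\omega)$. Let $u$ be an isomorphism from $(E^{\mathbb N},\mu^{\mathbb N})$ to the standard normal line. Put
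$$\xi=u(\gamma(\omega)^{-1}\eta),\qquad\xi'=u(\gamma(\omega)^{-1}\zeta).$$
These functions are invariant and standard normal, and $\omega,\xi,\xi'$ are independent.

Let $Q$ be an invariant law on $E^d$. Choose maps $h_j:\mathbb R\to E^{\mathbb N}$ such that each $h_j(\xi)$ has distribution $\mu^{\mathbb N}$ and the first coordinates $h_j(\xi)_1$ have joint law $Q$. Then
$$X_j=\gamma(\omega)\,h_j(\xi)_1,\qquad j=1,\dots,d,\tag{A.6}$$
defines an equivariant map on $\Omega$ with law $Q$.

Fix $j$, and put $A_\theta=\xi'\cos\theta+u(h_j(\xi))\sin\theta$. These functions are invariant, so $K^{\omega,A_\theta}\in\mathcal K$. Let $U_r$ be the operator of a standard Gaussian pair with correlation $r$, acting on the second argument of $f$. Then
$$K^{\omega,A_{\theta+\delta}}\big[f(\omega,A_\theta)\big]=(U_{\cos\delta}f)(\omega,A_{\theta+\delta}).$$
Apply this $m$ times with $\delta=\pi/(2m)$. Since $\cos^m\delta\to1$, the product of these operators sends $f(\omega,A_0)$ to $f(\omega,A_{\pi/2})$ in the limit. In particular, it sends $f(\zeta_1)$ to $f(X_j)$ for each $f\in L^2(\mu)$.

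The isometry $f\mapsto f(X_j)$ is therefore a weak limit of operators $f\mapsto\mathbb E[f(Y_j)\mid W]$. Here $W$ consists of finitely many coordinates of $\Omega$, and $(W,Y_j)$ is a member. Contractions that converge weakly to an isometry converge strongly. By composing with $J_m$, we may take $Y_j$ to be a new coordinate.

Use the same $W$ for all $j$, and combine these $d$ members over $W$. For bounded $f_j$,
$$\mathbb E\prod_jf_j(Y_j)=\mathbb E\prod_j\mathbb E[f_j(Y_j)\mid W]\to\mathbb E\prod_jf_j(X_j).$$
Lemma 4.1 gives $Q\in\mathcal P$.

**Step 6: every member is invariant.** First let $(W,Y)$ be a member with $W\sim\mu^n$ and $Y$ a single coordinate. Let $T$ be its operator, and let $\omega$ be a fresh sequence.

For bounded $f$, the function $f(\gamma(\omega)^{-1}Y)$ is invariant. Apply (A.5) to its approximations on finitely many coordinates, and regress on $(W,\omega)$. This shows that $T(f\circ\gamma(\omega)^{-1})(W)$ is invariant. Letting $f$ run through a countable dense set, we see that $T$ commutes with each $g\in G$. So the law of $(W,Y)$ is invariant. In particular, each $J_m$ commutes with $G$.

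Now use induction on the dimension. Let $(Z,Y)$ be a member, with $Y$ a single coordinate and the law of $Z$ invariant. Let $R$ be its operator. Realize $Z$ as an equivariant function on $\Omega$, as in (A.6).

Let $W$ be the first $n$ coordinates of $\Omega$, each passed through $J_m$. The distribution of $(W,Z)$ has a density and is invariant, so it is a member by Step 5. Combining over $Z$ gives a member $(W,Y)$, whose operator
$$f\mapsto J_m^{\otimes n}\,\Pi_n\big[(Rf)(Z)\big]$$
commutes with $G$ by the previous paragraph. Let $m\to\infty$ and then $n\to\infty$. It follows that $R$ commutes with $G$, so the law of $(Z,Y)$ is invariant. Hence $\mathcal P=\mathcal P_G$.

**Step 7: one Gaussian coordinate.** In case (G) with $\dim H=1$, we may take $E$ to be the standard normal line, with $\Phi(x)=x$. By Lemma 4.5, every linear function of independent coordinates is observable.

Write a positive definite correlation matrix as $\Sigma_{ij}=\langle a_i,a_j\rangle$ with $a_j\in\mathbb R^d$. Repeat the last part of Step 5 with $\omega$ empty, $X_j=\langle a_j,(\eta_1,\dots,\eta_d)\rangle$ and $A_\theta=\zeta_1\cos\theta+X_j\sin\theta$. It shows that $N(0,\Sigma)\in\mathcal P$. ∎

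### A.7 Proof of Theorem 5.2

Let $f_1$ and $f_2$ be locally Lipschitz on $(0,1)$. The distribution of $(f_1(U),f_2(U))$ is carried by a set of zero area, so it has no absolutely continuous part. On the other hand, if $f_i$ is not constant, then the distribution of $f_i(U)$ has a nonzero absolutely continuous part, coming from the set $\{f_i'\ne0\}$. Thus two nonconstant locally Lipschitz functions cannot be independent.

In a smooth member, the regression on one coordinate of a bounded function of the others is locally Lipschitz.

Suppose that (S) holds. The smooth members generate the whole reduced $\sigma$-field. So for $i=1,2$, some smooth member has a nonconstant regression of this kind that depends only on component $i$. These two functions are independent, which is impossible.

Suppose that (G) holds. In a smooth member, let $\ell$ be a nonzero linear combination of variables $\varphi(X_i)$ with $\varphi\in H$ and $i\ne j$. Given $X_j$, it is normal with mean $\varphi_\ell(X_j)$ for some $\varphi_\ell\in H$. Its conditional variance is constant, and is positive because the member has a density.

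The function $\mathbb P(\ell\le0\mid X_j)$ is locally Lipschitz on $(0,1)$, and it is a smooth function of $\varphi_\ell$ with nonzero derivative. Two linearly independent functions $\varphi_\ell$ would therefore give a locally Lipschitz pair with a joint density, which is impossible. Since the $\varphi_\ell$ generate the reduced $\sigma$-field, $\dim H=1$. This is (a).

The only remaining case of Theorem 5.1 is (b). ∎

### A.8 Proof of Corollary 5.3

In case (a), the bivariate margins determine $\Sigma$, and hence the law.

In case (b), take a bounded, centered, nonzero $f$ on the reduced space. Put $b(x,x')=\int_Gf(gx)f(gx')\,dg$, with Haar measure on $G$. This kernel is invariant and nonzero, and it integrates to zero in each argument. For small $\varepsilon$, the positive density
$$1+\varepsilon\prod_{i=1}^rb(x_{2i-1},x_{2i})$$
belongs to $\mathcal P$. All its proper margins are those of the independent law. It is not a product density, so its graph is not empty. ∎

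### A.9 Proof of Corollary 5.4

*Part 1.* The Gaussian pair is smooth and tame, and it generates the whole $\sigma$-field. Hence Theorem 5.2 applies. On centered functions, the operator of this pair has a unique eigenvalue of largest modulus. That eigenvalue is simple, and its eigenfunction is the normal quantile function.

In case (a), $\varphi$ must equal this eigenfunction up to sign. Then all members would be Gaussian copulas, contrary to assumption. In case (b), every $g\in G$ preserves the eigenfunction up to sign. So $G$ acts trivially or through the reflection $u\mapsto1-u$.

*Part 2.* We use the idea of Shah and Peters (2020) of encoding the first two variables in the fine position of the third.

Let $Q$ be a radially symmetric copula in dimension three. For even $m$, divide $(0,1)$ into equal intervals $I_1,\dots,I_m$. Let $Q_m$ be obtained by averaging the density of $Q$ over the $m^3$ cells, so that $Q_m\to Q$ in total variation. Put $p(a,b\mid c)=m\,Q(I_a\times I_b\times I_c)$.

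Divide each $I_c\subset(1/2,1)$ into $L$ equal subintervals. Regard each subinterval as a circle, and cut it into arcs labeled $(a,b)$ with relative lengths $p(a,b\mid c)$. Rotate each circle by an independent uniform angle. Give a point $u<1/2$ the reflection of the label of $1-u$.

Draw $U_3$ uniformly. If its label is $(a,b)$, draw $U_1$ and $U_2$ independently and uniformly from $I_a$ and $I_b$. For every choice of rotations, this defines a radially symmetric copula with $U_1\perp U_2\mid U_3$. It belongs to $\mathcal P$ by part 1.

Average the distribution of $n$ observations over the rotations. The result agrees with $Q_m^n$ on the event that the $n$ values $\max(U_3,1-U_3)$ lie in distinct subintervals. This event has probability at least $1-n^2/(mL)$. Hence the power of the test against $Q_m$ is at most $\alpha+n^2/(mL)$. Let $L\to\infty$ and then $m\to\infty$. ∎
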